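# Smoothing by Clipping: A Short Proof of Approximate Calibration for Strongly Orderable Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is *calibrated* if, conditioned on its prediction, outcomes behave as predicted. With many classes, it is cheaper to calibrate a low-dimensional *property* of the outcome distribution than the whole distribution. Finocchiaro, Ganson, and Khurana extend approximate property calibration to strongly orderable discrete properties. They refine such a property by a scalar Lipschitz elicitable one, then bound the error of discretizing a calibrated predictor. We give a shorter, self-contained proof of both steps. Our scalar property is a sum of clipped loss differences, and it is elicited by squared distance along a path on the unit cube. The proof needs no embedding theorem, identification function, or ratio of expectations. The discretization bound follows, in a sharper form, by integrating one inequality.

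## 1 Introduction

Calibration asks whether a model's predictions can be taken at face value. Among the instances that receive the prediction $p$, labels should be distributed roughly as $p$. For $n$ classes this is expensive to check, since a grid on the simplex has exponentially many cells. One alternative is $\Gamma$-calibration [6, 10], in which the model predicts only a statistic $\Gamma(p)$. Approximate $\Gamma$-calibration suits continuous statistics, but many decisions are discrete.

Finocchiaro, Ganson, and Khurana [4] connect the two settings. Their main result has two parts.

1. Every strongly orderable discrete property $\gamma$ can be recovered, through a link $\psi$, from a Lipschitz elicitable property $\Gamma$ of dimension $1$.
2. If $g$ is approximately $\Gamma$-calibrated, then $\psi\circ g$ is approximately $\gamma$-calibrated, with an explicit error bound.

Most of the work lies in the first part, for which they give two algorithms. Both interpolate an identification function and integrate it, appealing to Steinwart et al. [12] for elicitation. The resulting property is a piecewise ratio of expectations, so its denominators must be bounded below and its pieces matched to the reports of $\gamma$. One algorithm also starts from the embedding theorem of [3]. The other starts from consistently oriented boundary normals.

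We instead write down the property first:

$$\Gamma(p)=\sum_i \chi\Big(\frac12+\frac{a_i(p)}{2\eta}\Big).$$

Here $a_i(p)$ is the expected loss saved by moving from report $i-1$ to report $i$, and $\chi$ clips to $[0,1]$. This function is Lipschitz by inspection. For small $\eta$, each summand reaches $1$ before the next leaves $0$. That one fact gives both elicitation and refinement.

Section 3 proves the first part. Section 4.1 passes from distributional predictors to scalar ones, and Section 4.2 proves the second part for arbitrary Lipschitz refinements. These proofs use no external results. The appendices contain side remarks and one additional bound.

## 2 Background and related work

Let $(X,Y)\sim D$, with features in $\mathcal X$ and labels in a finite set $\mathcal Y$. Write $\Delta$ for the simplex of label distributions, equipped with any norm $\|\cdot\|$. We identify each label with its point mass in $\Delta$. For a random variable $Z$, let $D_{Y|Z}\in\Delta$ be the conditional distribution of $Y$ given $Z$. Throughout, $\chi(v)=\min\{1,\max\{0,v\}\}$.

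### 2.1 Properties, links, orderability

A property assigns a report, or a set of reports, to each $p\in\Delta$.

**Definition 1 (Elicitation, refinement).** A nonnegative loss $L$ *elicits* $\Gamma$ if $\Gamma(p)=\arg\min_u\mathbb E_{Y\sim p}L(u,Y)$ for all $p$. A real-valued property $\Gamma$ *refines* $\gamma$ through the link $\psi$ if $\psi(\Gamma(p))\in\gamma(p)$ for all $p$.

The *Lipschitz elicitation complexity* $\mathrm{elic}_{\mathrm{Lip}}(\gamma)$ is the least $d\ge1$ for which some Lipschitz elicitable $\Gamma:\Delta\to\mathbb R^d$ refines $\gamma$ [4, 5].

Our discrete property $\gamma$ is elicited by a loss $\ell$ on reports $\mathcal R=\{0,\dots,m\}$, where $m\ge1$. Its level sets are $\gamma^{-1}(r)=\{p:r\in\gamma(p)\}$. Specifying $\gamma$ by oriented normals, as Algorithm 2 of [4] does, is no more general (Appendix A).

**Definition 2 (Orderable [3, 8], strongly orderable [4]).** The property $\gamma$ is *orderable* if the reports can be numbered so that each boundary

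$$B_i=\gamma^{-1}(i-1)\cap\gamma^{-1}(i),\qquad 1\le i\le m,$$

is a hyperplane section of $\Delta$. It is *strongly orderable* if consecutive boundaries are also at positive distance.

As in [4], whose Algorithm 2 picks interior points on each boundary, a hyperplane section is a proper section that meets the relative interior of $\Delta$.

Orderability goes back to Lambert [8]. Finocchiaro, Frongillo, and Waggoner [3] construct one-dimensional polyhedral surrogates for orderable properties, and Khurana et al. [7] construct convex differentiable ones. Neither work shows that the elicited property is Lipschitz.

Our construction borrows from ordinal regression. Li and Lin [9] form binary problems from adjacent cost differences and add up the binary answers. Our $\Gamma$ is a continuous version of that sum. Blondel [1] combines the cumulative encoding $(1,\dots,1,0,\dots,0)$ with projection onto the cube, using vector-valued predictions. Squared loss is also a standard way to elicit a vector of expectations (see, e.g., [11]). What we add is that strong orderability, after rescaling, confines the projection to a single path, so one scalar describes it.

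### 2.2 Calibration of properties

Derr, Finocchiaro, and Williamson [2] compare several notions of multiclass calibration and study how they pass to refined properties. We use the approximate versions from [4].

**Definition 3 (Approximate calibration).**

- A predictor $f:\mathcal X\to\Delta$ is *$\epsilon$-distribution calibrated with respect to $\Gamma$* if $\mathbb E\|f(X)-D_{Y|\Gamma(f(X))}\|\le\epsilon$.
- A predictor $g:\mathcal X\to\mathbb R$ is *$\epsilon$-approximately $\Gamma$-calibrated* if $\mathbb E|g(X)-\Gamma(D_{Y|g(X)})|\le\epsilon$.
- A predictor $h:\mathcal X\to\mathcal R$ is *$\epsilon$-approximately $\gamma$-calibrated* if $\Pr[\gamma(D_{Y|h(X)})\ne\{h(X)\}]\le\epsilon$.

The last notion counts ties as errors, so our bounds hold under any tie-breaking rule.

## 3 A 1-dimensional Lipschitz elicitable refinement

Fix a strongly orderable $\gamma$. For $1\le i\le m$, define the affine function

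$$a_i(p)=\mathbb E_{Y\sim p}\big[\ell(i-1,Y)-\ell(i,Y)\big].$$

**Motivating example.** The running example of [4] has loss rows $(0,3,5)$, $(1,0,3)$, and $(3,1,0)$. Thus $a_1=-p_1+3p_2+2p_3$ and $a_2=-2p_1-p_2+3p_3$. Since $5a_1-3a_2=p_1+18p_2+p_3\ge1$, every $p$ has $a_1\ge\frac18$ or $a_2\le-\frac18$. Our property will be

$$\Gamma=\chi(\tfrac12+4a_1)+\chi(\tfrac12+4a_2).$$

At every $p$, the first summand is $1$ or the second is $0$. The sum therefore determines both summands, and hence the signs of $a_1$ and $a_2$.

### 3.1 A margin from orderability

A margin like the $\frac18$ above always exists.

**Lemma 1.** *There is $\eta>0$ such that, for all $p\in\Delta$ and $1\le i<m$, either $a_i(p)\ge\eta$ or $a_{i+1}(p)\le-\eta$.*

*Proof.* The affine function $a_i$ vanishes on the hyperplane section $B_i$, so its zero set is $B_i$ or $\Delta$. The second case would give $\gamma^{-1}(i-1)=\gamma^{-1}(i)=B_i$. Then $B_i$ would contain a neighboring boundary, or all of $\Delta$ if $m=1$, which is impossible. So the zero set is $B_i$.

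Let $H_i=\max\{a_i,-a_{i+1}\}$. Both terms are nonnegative on the nonempty set $\gamma^{-1}(i)$. Suppose $H_i(p)=0$. One term is then zero, so $p\in B_i\cup B_{i+1}\subseteq\gamma^{-1}(i)$, and hence both terms are zero. This contradicts $B_i\cap B_{i+1}=\emptyset$.

Thus $H_i$ never vanishes and is positive somewhere. Since $\Delta$ is connected and compact, $H_i$ has a positive minimum. Take $\eta>0$ no larger than any of these minima. ∎

### 3.2 Construction from clipping

Define $z:\Delta\to\mathbb R^m$ and $s:\mathbb R\to[0,1]^m$ by

$$z_i(p)=\frac12+\frac{a_i(p)}{2\eta},\qquad s_i(u)=\chi(u-i+1).$$

The ramps $s_i$ also appear in Algorithm 2 of [4], as interpolation weights. We use them as a path along edges of the cube. As $u$ runs through $[0,m]$, the point $s(u)$ runs through the vectors $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$, and its coordinates sum to $u$.

**Theorem 1 (Lipschitz refinement).** *Let $\gamma$ be strongly orderable, and set*

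$$\Gamma(p)=\sum_{i=1}^m\chi(z_i(p)),\qquad L(u,y)=\|s(u)-z(y)\|_2^2+\operatorname{dist}(u,[0,m])^2 .$$

*Then $\Gamma$ is Lipschitz, $L$ elicits $\Gamma$, and $\gamma(p)$ is the set of reports nearest to $\Gamma(p)$. In particular, $\Gamma^{-1}(i-\frac12)=B_i$, and $\Gamma$ refines $\gamma$ through the link $\psi$ that rounds to a nearest report. Hence $\mathrm{elic}_{\mathrm{Lip}}(\gamma)=1$.*

*Proof.* Fix $p$, and let $x_i=\chi(z_i(p))$. By Lemma 1, $x_i<1$ forces $x_{i+1}=0$. So $x$ has the form $(1,\dots,1,\theta,0,\dots,0)$. Its coordinates sum to $\Gamma(p)$, which gives

$$x=s(\Gamma(p)).\tag{1}$$

**(a) Lipschitz continuity.** $\Gamma$ is a finite sum of clipped affine functions.

**(b) Elicitation.** Since $\mathbb E_{Y\sim p}z(Y)=z(p)$, the expected loss is

$$\|s(u)-z(p)\|_2^2+\operatorname{dist}(u,[0,m])^2$$

plus a term that does not depend on $u$. The unique point of the cube nearest to $z(p)$ is $x$. By (1), $u=\Gamma(p)$ minimizes both terms. No other $u$ does, because $s$ is injective on $[0,m]$.

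**(c) Refinement.** Clipping does not change how a number compares with $\frac12$. So coordinate $i$ of (1) shows that $a_i(p)$ has the sign of $\Gamma(p)-(i-\frac12)$. That is, moving from report $i-1$ to report $i$ lowers, preserves, or raises the expected loss exactly when it lowers, preserves, or raises the distance to $\Gamma(p)$. The optimal reports are therefore those nearest to $\Gamma(p)$. ∎

To obtain values in $[0,1]$, use $\Gamma/m$, which $L(mu,y)$ elicits. Appendix A gives a continuously differentiable loss for the same $\Gamma$.

## 4 Application to $\Gamma$-calibration

In this section, $\Gamma:\Delta\to\mathbb R$ is any $K$-Lipschitz property that refines a discrete property $\gamma$ through a link $\psi$.

### 4.1 From distribution calibration to $\Gamma$-calibration

This step is unchanged from [4], and we include it for completeness.

**Proposition 1 ([4]).** *If $f$ is $\epsilon$-distribution calibrated with respect to $\Gamma$, then $\Gamma\circ f$ is $K\epsilon$-approximately $\Gamma$-calibrated.*

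*Proof.* With $Q=D_{Y|\Gamma(f(X))}$, take expectations in $|\Gamma(f(X))-\Gamma(Q)|\le K\|f(X)-Q\|$. ∎

### 4.2 From $\Gamma$-calibration to discrete decisions

Let $T=\{\Gamma(p):|\gamma(p)|\ge2\}$ be the set of values that $\Gamma$ takes on the boundaries of $\gamma$, and let $\delta(u)=\operatorname{dist}(u,T)$. For the property of Theorem 1, $T=\{\frac12,\dots,m-\frac12\}$.

As in [4], links change value only at boundaries, meaning that $\psi$ is constant on each interval that misses $T$. This convention is implicit in the lemma of [4, Section 4.2], and it holds automatically on the image of $\Gamma$ (Appendix A).

For a predictor $g$, put

$$\operatorname{diam}=\sup\{|u-u'|:u,u'\in\operatorname{im}(g),\ \psi(u)=\psi(u')\}.$$

This is at most the quantity $\mathbf{diam}(\gamma,\psi)$ of [4].

**Theorem 2 (Calibration after discretization).** *Let $g$ be $\epsilon$-approximately $\Gamma$-calibrated, and suppose $u\mapsto D_{Y|g(X)=u}$ is $C$-Lipschitz. Put $h=\psi\circ g$ and $\beta=KC\operatorname{diam}$. Then, for every $t>0$,*

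$$\Pr\big[\gamma(D_{Y|h(X)})\ne\{h(X)\}\big]\le\Pr[\delta(g(X))<t]+\frac{\epsilon+\beta}{t}.$$

*If $t>\beta$, the last term may be replaced by $\epsilon/(t-\beta)$.*

*Proof.* Write $U=g(X)$, $Q=D_{Y|U}$, and $\bar Q=D_{Y|\psi(U)}$. Since $\bar Q=\mathbb E[Q\mid\psi(U)]$ averages distributions within $C\operatorname{diam}$ of $Q$, we have $|\Gamma(Q)-\Gamma(\bar Q)|\le\beta$.

Let $A$ be the event that $\gamma(\bar Q)\ne\{\psi(U)\}$ and $\delta(U)\ge t$. On $A$, either $\Gamma(\bar Q)\in T$ or $\psi(\Gamma(\bar Q))\ne\psi(U)$. In both cases the closed interval between $U$ and $\Gamma(\bar Q)$ meets $T$, so

$$t\le|U-\Gamma(\bar Q)|\le|U-\Gamma(Q)|+\beta .$$

Integrating over $A$ gives $t\Pr[A]\le\epsilon+\beta\Pr[A]$. Both bounds follow. ∎

The first bound is that of [4, Section 4.2]. Their finite-image bound $(\epsilon+\beta)/\delta_{\min}$ is the case $t=\delta_{\min}:=\min_{u\in\operatorname{im}(g)}\delta(u)>0$. The second bound is at least as strong whenever $\epsilon+\beta\le t$, and its last term vanishes with $\epsilon$.

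The two estimates in this proof are the ones used in [4]. Combining them pointwise on $A$ replaces their separate lemma and chain of expectations, and it yields the sharper bound.

The three results now compose. For a strongly orderable $\gamma$, Theorem 1 supplies $\Gamma$ and $\psi$. If $f$ is $\epsilon$-distribution calibrated with respect to $\Gamma$, and $g=\Gamma\circ f$ satisfies the $C$-Lipschitz hypothesis, then Theorem 2 applies to $\psi\circ\Gamma\circ f$ with $K\epsilon$ in place of $\epsilon$.

## 5 Discussion

We have recovered the elicitation complexity and the discretization bound of [4] under the same hypotheses. Strong orderability enters only through Lemma 1. After that, elicitation is projection onto a cube, and refinement is a comparison of signs. Our intermediate property differs from the two in [4], since it is piecewise affine and can be constant on open sets. Like the propositions of [4], Theorem 1 makes no claim that the loss is convex.

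**Future work.** Appendix B shows that, for our property, both the $C$-Lipschitz hypothesis and the term $\beta$ can be removed, at the price of a constant factor on $\epsilon$. It would be useful to know which refinement minimizes that factor. One could also ask when the clipped vector stays on a $d$-dimensional surface in the cube, as a route to higher-dimensional bounds.

**Broader impacts.** These bounds say little about predictions close to a boundary. A small $\Gamma$-calibration error should therefore be reported together with the fraction of such predictions.

## A Omitted proofs of side remarks

**Oriented normals give a discrete loss.** Suppose a strongly orderable $\gamma$ is described by linear functions $a_i$ with zero sets $B_i$, so that $\gamma^{-1}(r)=\{a_{r+1}\le0\le a_r\}$, omitting undefined inequalities. The argument about $H_i$ in Lemma 1 applies unchanged, so $a_i(p)\le0$ implies $a_{i+1}(p)<0$. Hence $\gamma(p)$ is the set of minimizers of $r\mapsto-\sum_{i\le r}a_i(p)$. For a large constant $c$, the loss $\ell(r,y)=c-\sum_{i\le r}a_i(y)$ is nonnegative and elicits $\gamma$.

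**A differentiable loss.** In $L$, replace each square $(s_i(u)-z_i(y))^2$ by $\phi(s_i(u),z_i(y))$, where

$$\phi(\sigma,\zeta)=|\zeta|+\int_0^\sigma v(1-v)(v-\zeta)\,dv\ \ge 0\qquad(0\le\sigma\le1).$$

The derivative of $\mathbb E_{Y\sim p}\phi(\sigma,z_i(Y))$ is $\sigma(1-\sigma)(\sigma-z_i(p))$. Its unique minimizer on $[0,1]$ is therefore still $\chi(z_i(p))$, and part (b) of the proof of Theorem 1 goes through. Since $\partial_\sigma\phi$ vanishes at $0$ and $1$, the new loss is continuously differentiable in $u$.

**The link convention is automatic on $\operatorname{im}(\Gamma)$.** Suppose the restriction of $\psi$ to $\operatorname{im}(\Gamma)$ is not locally constant at $v$. Then there are a report $r\ne\psi(v)$ and distributions $p_k$ with $\Gamma(p_k)\to v$ and $\psi(\Gamma(p_k))=r$. Let $p$ be a limit point of the $p_k$. Then $\Gamma(p)=v$, so $\psi(v)\in\gamma(p)$. Also $r\in\gamma(p)$, because $\gamma^{-1}(r)$ is closed. Hence $v\in T$.

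## B A bound without the distributional assumption

The following by-product of (1) is not needed for the results above.

**Proposition 2.** *Take $\Gamma$ and $\psi$ from Theorem 1, and let $M=\max\{1,\max_{i,p}|a_i(p)|/\eta\}$. If $g$ is $\epsilon$-approximately $\Gamma$-calibrated and $h=\psi\circ g$, then for $0<t\le\frac12$,*

$$\Pr\big[\gamma(D_{Y|h(X)})\ne\{h(X)\}\big]\le\Pr[\delta(g(X))<t]+\frac{M\epsilon}{t}.$$

*Proof.* Put $w_i=a_i/(2\eta)$ and $\rho(u)=\min\{\delta(u),\frac12\}$. We claim that, for all $p$ and $u$,

$$\rho(u)\pm w_i(p)\le M|\Gamma(p)-u|,\tag{2}$$

with sign $+$ when $i>\psi(u)$ and sign $-$ when $i\le\psi(u)$.

The two cases are symmetric, so let $i>\psi(u)$. Then $u\le i-\frac12-\rho(u)$. If $w_i(p)\le-\frac12$, the left side of (2) is nonpositive. Otherwise, coordinate $i$ of (1) gives $\Gamma(p)\ge i-\frac12+\min\{w_i(p),\frac12\}$, and so

$$\Gamma(p)-u\ge\rho(u)+\min\{w_i(p),\tfrac12\}.$$

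Since $M\ge1$ and $w_i(p)\le M/2$, this proves (2).

Let $U=g(X)$ and $Q=D_{Y|U}$. Call a report $r$ of positive probability *bad* if $q_r=\mathbb E[Q\mid\psi(U)=r]$ has $\gamma(q_r)\ne\{r\}$. For bad $r$, the expected loss under $q_r$ cannot strictly decrease up to $r$ and strictly increase afterwards. So $w_i(q_r)\ge0$ for some $i>r$, or $w_i(q_r)\le0$ for some $i\le r$.

Apply (2) with this $i$ at $(p,u)=(Q,U)$, and integrate over $\{\psi(U)=r\}$. Because $w_i$ is affine, the term $\pm w_i(Q)$ has nonnegative integral. Summing over bad reports gives

$$\mathbb E\big[\rho(U)\,\mathbf 1\{\psi(U)\text{ is bad}\}\big]\le M\epsilon .$$

The result follows, since $\rho(U)\ge t$ whenever $\delta(U)\ge t$. ∎
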